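\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{ex}[thm]{Example}
\newtheorem{rem}[thm]{Remark}

\def\CC{\mathbb C}\def\RR{\mathbb R}\def\ZZ{\mathbb Z}\def\PP{\mathbb P}
\def\Hp{{\tt Hp}}\def\Bp{{\tt Bp}}\def\K{\mathcal K}
\DeclareMathOperator{\Z}{Z}
\DeclareMathOperator{\sqrfree}{sqrfree}
\DeclareMathOperator{\Res}{Res}
\DeclareMathOperator{\Sing}{Sing}
\DeclareMathOperator{\pmu}{pm}
\DeclareMathOperator{\GL}{GL}

\title{\textbf{The Factors of Open Weak CAD Projection\\ in General Coordinates, with Applications}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The projection operator $\Hp$ of open weak CAD takes greatest common divisors of iterated discriminants over different elimination orders. We determine its irreducible factors for every polynomial $f$ and at every depth of elimination, provided the eliminated variables have undergone a general linear change of coordinates. The factors define exactly the hypersurfaces of generalized critical values of the projection on a canonical finite family of subvarieties of the complex hypersurface $f=0$. We call these subvarieties polar strata. Each is the closure of a stratum in every Whitney stratification, but some unavoidable Whitney strata are not polar.

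We apply this to the size of open weak CADs. After a general linear change of all $n$ variables, a squarefree polynomial of degree $d\ge2$ whose complex singular locus has dimension $s$ needs at most $d^{\,n^2+n2^{s+2}}$ sample points. On the other hand, for odd $n\ge3$ there is a polynomial of degree at most $2n^4$ for which $\Hp$ yields more than $2^{2^{(n-1)/2}}$ sample points in every real linear coordinate system.
\end{abstract}

\section{Introduction}

This paper identifies what the projection operator of open weak CAD computes in general coordinates, and uses the answer to bound the size of its output from above and from below. We first give the background.

Cylindrical algebraic decomposition (CAD), due to Collins (1975), eliminates variables one at a time by resultants and discriminants. Its size can be doubly exponential in the number of variables (Davenport and Heintz, 1988), even for the best variable order (Brown and Davenport, 2007). Many factors of the projection polynomials record only coincidences in an intermediate projection. How to recognize and discard such spurious factors is a long-standing question; see Davenport et al.\ (2023).

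Han, Dai, Hong and Xia (2017) studied an operator $\Hp$ that keeps, at each stage, only the factors common to the different elimination orders. They proved that it still leads to a sample point in every connected component of $f\ne0$. They conjectured that $\Hp$ of a form with indeterminate coefficients is its discriminant, and they expected the resulting semi-definiteness test to remain doubly exponential. Intersection over orders also occurs in the polynomial reduction of F.~Brown (2009) for Feynman integrals.

The exact factorizations known to us concern polynomials with indeterminate coefficients. Lazard and McCallum (2009) and Bus\'e and Mourrain (2009) treat two successive discriminants. Han (2016) computes $\Hp$ for ternary forms, and Han et al.\ (2017) do so for quadratic forms.

Our main result, Theorem~\ref{thm:main}, applies to every polynomial $f$, with any singularities and any number of parameters. Its one hypothesis is that the linear coordinates in the block being eliminated are general. To the complex hypersurface $f=0$ we attach a family of \emph{polar strata}. We start from the irreducible components, and add a subvariety whenever the polar multiplicities along it of the larger members sum to at least two. The theorem says:
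\begin{quote}
The complex zero set of $\Hp$ is the codimension one part of the set of generalized critical values of the projection on the polar strata.
\end{quote}
Generalized critical values are the ordinary and the asymptotic ones, as used by critical point methods (Safey El Din, 2007). Thus a recursion made only of univariate resultants and gcds computes an intrinsic object of those methods. In particular, in general coordinates it computes exactly the generalized critical values of a polynomial function.

The theorem also locates the source of the double exponent. When all coordinates are general, the number of sample points is singly exponential in $n$ as long as the dimension of the singular locus is bounded (Theorem~\ref{thm:upper}). Without such a bound there can be doubly exponentially many polar strata, and for some inputs no linear change of coordinates avoids doubly exponential output (Theorem~\ref{thm:lower}).

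Our tools come from singularity theory. Zariski (1979) studied iterated generic discriminants, without gcds. We use polar multiplicities and limits of tangent hyperplanes as developed by Teissier (1982) and L\^e and Teissier (1988). Tib\u ar (1998) and Jelonek and Tib\u ar (2017) detect asymptotic critical values of a polynomial function by polar curves of successive linear sections, and our treatment of infinity is in their spirit. Borovik and Briand (2026) describe the factors of a degenerating discriminant through Whitney strata, and Liu and Zhang (2026) study the discriminant locus of a generic projection.

Section~\ref{sec:problem} states the problem and Section~\ref{sec:pre} collects facts on conormal varieties. Section~\ref{sec:main} defines polar strata and proves the main theorem. Sections~\ref{sec:crit} and~\ref{sec:size} contain the applications, and Section~\ref{sec:ex} gives examples.

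\section{Problem: The Factors of $\Hp$}\label{sec:problem}

Polynomials are considered up to nonzero constants. We write $\Z(h)$ for the set of \emph{complex} zeros of $h$.

\begin{defn}[Han et al., 2017]
Let $h\neq0$ and $h_0=\sqrfree(h)$. Put $\Bp(h,x_i)=\Res(h_0,\partial h_0/\partial x_i,x_i)$ if $h$ involves $x_i$, and $\Bp(h,x_i)=h$ otherwise. For a set $I$ of indices of variables, put
\[
\Hp(f,\emptyset)=f,\qquad \Hp(f,I)=\gcd_{i\in I}\ \Bp\bigl(\Hp(f,I\setminus\{i\}),x_i\bigr).
\]
\end{defn}

For a hypersurface $Z\subset\CC^j\times\CC$, possibly empty, let $\Delta(Z)$ be the set of points of $\CC^j$ over which the fibre of $Z$ differs in cardinality from the general fibre. The resultant above is, up to sign, the leading coefficient times the discriminant. Hence
\begin{equation}\label{eq:Bp}
\Z(\Bp(h,x_{j+1}))=\Delta(\Z(h)).
\end{equation}

Let $E=\CC^n$ with $n\ge2$, and fix $0\le r<n$. The variables $x_1,\dots,x_r$ are parameters. A matrix $A\in\GL_{n-r}(\CC)$ acts on the other variables, and $f^A(x)=f(Ax)$. For $I\subseteq\{r+1,\dots,n\}$ let $V_I$ be the span of the vectors $Ae_i$ with $i\in I$. Through $x\mapsto Ax+V_I$ we regard $\Hp(f^A,I)$ as a polynomial on $E/V_I$.

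\medskip
\noindent\textbf{Problem.} For an arbitrary nonconstant $f$ and general $A$, describe the irreducible factors of $\Hp(f^A,I)$ in terms of the hypersurface $X=\Z(f)$.

\begin{ex}\label{ex:sphere}
For $f=(x_1^2+x_2^2+x_3^2-1)(2x_1+3x_2+4x_3-1)$, Han et al.\ (2017) find
\[
\sqrfree\Hp(f,\{2,3\})=(x_1^2-1)(29x_1^2-4x_1-24).
\]
The first factor gives the critical values of $x_1$ on the sphere. The second gives those on the circle where the sphere meets the plane. So subvarieties of $X$ must enter the answer, and we have to decide which ones.
\end{ex}

\section{Preliminaries}\label{sec:pre}

A property holds for a \emph{general} point if it holds on a dense Zariski open set. All conditions below are constructible in their parameters. So a condition that holds on a dense set holds generally, and successive general choices may be interchanged. For intersection multiplicities we use conservation of number, associativity and the projection formula (Fulton, 1998).

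Throughout, $S\subsetneq E$ is an irreducible closed subvariety, $V\subseteq E$ is a linear subspace, and $\pi_V:E\to E/V$ is the projection.

\begin{defn}
The \emph{conormal variety} $C(S)\subset E\times\PP(E^*)$ is the closure of the set of pairs $(q,\xi)$ with $q$ a smooth point of $S$ and $\xi(T_qS)=0$. It is irreducible of dimension $n-1$. Its fibre over $p$ is $C(S)_p$. We call $V$ \emph{noncharacteristic} for $S$ at $p$ if no $\xi\in C(S)_p$ vanishes on $V$.
\end{defn}

Whitney stratifications are taken to be complex algebraic, with connected strata.

\begin{thm}[Teissier, 1982, Ch.~V, \S1.2]\label{thm:teissier}
Let $S$ be the closure of a stratum of a Whitney stratification, and let $R\subset S$ be another stratum. Then $\dim C(S)_p\le n-2-\dim R$ for every $p\in R$.
\end{thm}

\begin{defn}\label{def:K}
A point $z\in E/V$ is a \emph{generalized critical value} of $\pi_V$ on $S$ if there are $(q_\nu,\xi_\nu)\in C(S)$ with
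\[
\|\xi_\nu\|=1,\qquad \pi_V(q_\nu)\to z,\qquad (1+\|q_\nu\|)\,\bigl\|\xi_\nu|_V\bigr\|\to0 .
\]
The set of these values is $K_V(S)$.
\end{defn}

For smooth $S$ this is the usual notion (Kurdyka et al., 2000; Jelonek and Kurdyka, 2005). Note that $K_V(S)\subseteq\overline{\pi_V(S)}$, and that $K_V(S)=S$ when $V=0$.

The next lemma is a form of the principle of Lagrangian specialization (Sabbah, 1985; L\^e and Teissier, 1988). We include a proof.

\begin{lem}\label{lem:iso}
Let $H$ be a smooth hypersurface in a smooth variety $M$. Let $\overline C$ be the closure, in the projectivization of $\Omega^1_M(\log H)$, of the conormal variety of a proper irreducible subvariety of $M\setminus H$. Then the points of $\overline C$ over $H$ have residue zero, and so are covectors on $H$. If $N\subseteq\overline C$ is an irreducible subvariety with image $T\subseteq M$, then $\xi(T_qT)=0$ at a general point $(q,\xi)$ of $N$.
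\end{lem}

\begin{proof}
The form $\xi\cdot dq$ vanishes on a dense open subset of $\overline C$, which settles the case $N=\overline C$. Otherwise blow up $N$ in $\overline C$ and normalize. Work at a general point of an exceptional divisor $F=\{\sigma=0\}$ that dominates $N$. This point is smooth, $F\to T$ is a submersion there, and the pullback of $\xi\cdot dq$ is zero. If $T\not\subseteq H$, restrict this identity to $F$.

If $T\subseteq H=\{h=0\}$, write $\xi=a\,dh/h+\sum b_i\,dw_i$ and choose $\sigma$ with $h=\sigma^k$. Then $ka\,d\sigma/\sigma+\sum b_i\,dw_i=0$. Hence $\sigma$ divides $a$, and $\sum b_i\,dw_i$ restricts to zero on $F$. This proves both assertions.
\end{proof}

We now compactify. Let $m=\dim V\ge1$ and $B=E/V$, and split $E=B\times V$. Write $q=(z,x)$, $\xi=(\zeta,\eta)$ and $L_z=\{z\}\times V$. Take
\[
M=B\times\PP(V\oplus\CC),\qquad H=B\times\PP(V).
\]
Near a point $(z,[v])\in H$, a local equation of $H$ is $h=1/\lambda(x)$, where $\lambda\in V^*$ and $\lambda(v)\ne0$. The forms $dz_k$ and $h\,dx_i$ are a frame of $\Omega^1_M(\log H)$. In this frame $\xi$ has coordinates $(\zeta,\bar\eta)$ with $\bar\eta=\eta/h$, and its residue is a nonzero multiple of $\bar\eta(v)$. At affine points we may take $\bar\eta=\eta$.

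Let $\overline C(S)$ be the resulting closure of $C(S)$. It is proper over $B$, and a subscript $z$ denotes a fibre over $B$. Put
\[
\K(S)=\{\bar\eta=0\}\subseteq\overline C(S).
\]
Since $|h|$ is comparable to $1/\|x\|$, the image of $\K(S)$ in $B$ is $K_V(S)$.

We identify $L_z$ with $V$, and write $C_V(R)\subset V\times\PP(V^*)$ for the conormal variety of $R\subsetneq V$. Where $\eta\ne0$, put $\rho(q,\xi)=(x,[\eta])$.

\begin{lem}\label{lem:bertini}
\begin{enumerate}
\item[(1)] $K_V(S)$ is Zariski closed and different from $B$. If $z$ is a general point of an irreducible hypersurface $Y\subset B$, then $\K(S)_z\to M$ is injective.
\item[(2)] Fix $z$. For general $\ell\in V^*$, no point of $\overline C(S)_z$ at infinity has $[\bar\eta]=[\ell]$.
\item[(3)] Fix $p\in E$. For general $\ell\in V^*$, there is no sequence $(q_\nu,\xi_\nu)\to(p,\xi)$ in $C(S)$ with $q_\nu\ne p$, with $[q_\nu-p]$ tending to a point of $\PP(V)$, and with $[\xi|_V]=[\ell]$.
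\item[(4)] Fix $z$. The map $\rho$ sends each component of $C(S)_z\setminus\K(S)$ into $C_V(R)$, where $R$ is the closure of its image in $L_z$.
\item[(5)] Fix $z$, finitely many varieties $S$, and a finite set $F\subset L_z$. A general $\ell\in V^*$ is injective on the union of $F$ with the set of $q\in L_z$ such that $[\xi|_V]=[\ell]$ for some $S$ and some $\xi\in C(S)_q$.
\end{enumerate}
\end{lem}

\begin{proof}
(1) Closedness follows from properness. Points of $\K(S)$ have covectors $\zeta\,dz$ with $\zeta\neq0$. By Lemma~\ref{lem:iso}, no component of $\K(S)$ dominates $B$. By the same lemma, on a subvariety of $\K(S)$ with image $Y$ the covector is the conormal of $Y$. So over a general $z\in Y$ it is unique.

(2) Apply Lemma~\ref{lem:iso} to a component of the part of $\overline C(S)_z$ at infinity, with image $T\subseteq\PP(V)$. At a general point with $\bar\eta\ne0$, the hyperplane $\bar\eta$ passes through $[v]$ and is tangent to $T$ there. So $[\bar\eta]$ lies in the dual variety of $T$, a proper closed subset of $\PP(V^*)$.

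(3) Take instead for $M$ the blow-up of $E$ at $p$, with $H=\PP(E)$. The forms $dq_i/h$ are a logarithmic frame, and the residue of $\xi$ at $[v]$ is a nonzero multiple of $\xi(v)$. Argue as in (2) with the part of $\overline C$ over $\PP(V)\subseteq H$.

(4) This is Lemma~\ref{lem:iso} applied to the closure of the component.

(5) By (4), the points $q$ come from fibres of finitely many maps $C_V(R)\to\PP(V^*)$ between varieties of dimension $m-1$. Near a general $\ell$ they are among finitely many holomorphic functions $x_a(\ell)$ satisfying $\ell(dx_a)=0$. The points of $F$, as constant functions, satisfy this too. Thus the gradient of $\ell\mapsto\ell(x_a(\ell))$ is $x_a(\ell)$. Distinct functions $x_a$ therefore give distinct values for general $\ell$.
\end{proof}

\section{Polar Strata: Properties and the Main Theorem}\label{sec:main}

We first define polar strata and compare them with Whitney strata. We then study one elimination step, and deduce the main theorem.

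Let $W$ be a hyperplane of $V$. The varieties $C(S)$ and $(p+V)\times\PP(W^\perp)$ have complementary dimensions in $E\times\PP(E^*)$. If their common points over $p$ are isolated in the intersection, let
\[
\iota_p(S;V,W)
\]
be the sum of the intersection multiplicities at these points. It is zero if there are none.

\begin{lem}\label{lem:pm}
Let $T\subsetneq S$ be an irreducible closed subvariety and $j=\dim T+1$. There are an integer $\pmu(S,T)\ge0$ and a dense open set $T^\circ\subseteq T$ with the following properties for each $p\in T^\circ$. A general $V$ of codimension $j$ is noncharacteristic for $S$ at $p$. For \emph{every} noncharacteristic $V$ of codimension $j$ and a general hyperplane $W\subset V$, we have $\iota_p(S;V,W)=\pmu(S,T)$.
\end{lem}

\begin{proof}
The part of $C(S)$ over $T$ is a proper closed subset, so for general $p\in T$
\begin{equation}\label{eq:fibre}
\dim C(S)_p\le n-2-\dim T .
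\end{equation}
A general $\PP(V^\perp)$, of dimension $\dim T$, misses $C(S)_p$.

Let $V$ be any noncharacteristic subspace and let $W\subset V$ be general. By Lemma~\ref{lem:bertini}(3) and compactness, there is a ball $U$ around $p$ such that, for all flags $(V',W')$ near $(V,W)$, the intersection of $C(S)$ with $(p+V')\times\PP(W'^\perp)$ has no point over $U\setminus\{p\}$. Its part over $p$ is closed in $\PP(W'^\perp)$ and misses the hyperplane $\PP(V'^\perp)$, so it is finite. By conservation of number, $\iota_p(S;V',W')$ is constant near $(V,W)$. It therefore equals its value at a general flag. By constructibility, that value is independent of $p$ on a dense open subset of $T$.
\end{proof}

The number $\pmu(S,T)$ is a \emph{polar multiplicity} in the sense of Teissier (1982): it is the multiplicity along $T$ of a general polar variety of $S$ of dimension $\dim T+1$. We use only its description in Lemma~\ref{lem:pm}.

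\begin{lem}\label{lem:values}
\begin{enumerate}
\item[(1)] If the inequality \eqref{eq:fibre} is strict for general $p\in T$, then $\pmu(S,T)=0$.
\item[(2)] If $\dim S=\dim T+1$, then $\pmu(S,T)\ge1$.
\item[(3)] If $T\not\subseteq\Sing S$, then $\pmu(S,T)\le1$.
\end{enumerate}
\end{lem}

\begin{proof}
Take a general flag, so that $\PP(W^\perp)$ is a general linear space of dimension $\dim T+1$. In (1) it misses $C(S)_p$. In (2), $C(S)_p$ contains a limit of conormal spaces, which is a linear space of complementary dimension. In (3), either (1) applies or $\dim S=\dim T+1$. In the latter case $p+V$ meets $S$ transversally at $p$, and the two linear spaces meet transversally in one point.
\end{proof}

\begin{defn}[Polar strata]
The \emph{polar strata} of a hypersurface $X\subset E$ are defined by decreasing dimension. Those of dimension $n-1$ are the irreducible components of $X$. An irreducible closed subvariety $T$ of smaller dimension is a polar stratum if
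\[
\sum_{S\supsetneq T}\pmu(S,T)\ge2,
\]
where $S$ runs over the polar strata that strictly contain $T$.
\end{defn}

Polar strata are closed sets, so they do not form a partition. They do not depend on the choice of linear coordinates.

\begin{prop}\label{prop:whitney}
In any Whitney stratification of $X$, each polar stratum is the closure of a stratum. In particular there are finitely many polar strata, and those that are not components of $X$ lie in $\Sing X$.
\end{prop}

\begin{proof}
The claim holds for components. Let $T$ be another polar stratum, and assume the claim in larger dimensions. Let $R$ be the Whitney stratum containing a general point of $T$. Suppose $\dim R>\dim T$. For polar $S\supsetneq T$ with $S\ne\overline R$, Theorem~\ref{thm:teissier} and Lemma~\ref{lem:values}(1) give $\pmu(S,T)=0$. Also $\pmu(\overline R,T)\le1$ by Lemma~\ref{lem:values}(3). This contradicts the definition, so $T=\overline R$. For the last assertion, use a Whitney stratification whose open strata make up $X\setminus\Sing X$.
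\end{proof}

\begin{defn}
Let $K_V$ be the union of the sets $K_V(S)$ over all polar strata $S$ of $X$. Let $D_V$ be the union of the components of $K_V$ of codimension one in $E/V$.
\end{defn}

We now compare $D_V$ with $\Delta(D_W)$. Until the end of Proposition~\ref{prop:step}, fix an arbitrary $V$ of dimension $1\le m\le n-1$, put $j=n-m$, and fix an irreducible hypersurface $Y\subset B=E/V$. Let $(z,\ell)\in Y\times V^*$ be general and $W=\ker\ell$. We identify $E/W$ with $B\times\CC$ by $(z',x)\mapsto(z',\ell(x))$.

Call a polar stratum \emph{horizontal} if it dominates $B$, and \emph{vertical} if the closure of its image is $Y$. For any other polar stratum the closure of the image misses $z$, so it plays no role. If $S$ is vertical, each point of $S\cap L_z$, paired with the conormal of $Y$, lies in $\K(S)_z$. If $S$ is horizontal, the part of $\overline C(S)$ over $Y$ has dimension at most $n-2$, and so
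\begin{equation}\label{eq:hor}
\dim\overline C(S)_z\le m-1 .
\end{equation}

\begin{lem}\label{lem:count}
Suppose that $\K(S)_z$ is finite for every polar stratum $S$. Then vertical strata have dimension $j-1$, and
\[
\iota_p=\sum_{S\ \mathrm{horizontal}}\iota_p(S;V,W)
\]
is defined for all $p\in L_z$. Moreover, $z\notin\Delta(D_W)$ if and only if both of the following hold:
\begin{enumerate}
\item[(a)] no horizontal $S$ has a point of $\K(S)_z$ at infinity;
\item[(b)] $\iota_p\le1$ for all $p\in L_z$.
\end{enumerate}
\end{lem}

\begin{proof}
A vertical $S$ meets $L_z$ in a finite set, so $\dim S=j-1$. Then $K_W(S)$ has codimension at least two in $E/W$ and does not contribute to $D_W$. For horizontal $S$ put
\[
G(S)=\{\bar\eta|_W=0\}\subseteq\overline C(S).
\]

\emph{$G(S)$ is a branched covering near $z$.}
The fibre $G(S)_z$ consists of $\K(S)_z$ and a general fibre of $\overline C(S)_z\setminus\K(S)\to\PP(V^*)$. It is finite by \eqref{eq:hor}, so the numbers $\iota_p$ are defined. By properness, $G(S)$ is finite over a neighbourhood of $z$. It is locally cut out by $m-1$ equations, so each of its components there has dimension $j$. Hence every point of $G(S)_z$ is a limit of points of general fibres.

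\emph{Near $z$, $D_W$ is the union of the images of the affine parts of the $G(S)$.}
An affine point of $G(S)$ gives a point of $K_W(S)$. Conversely, take a sequence as in Definition~\ref{def:K} for a point $(z',c)\in K_W(S)$. It accumulates at a point of $G(S)_{z'}$ that is either affine with $\ell(x)=c$, or lies over $B\times\PP(W)$.

By Lemma~\ref{lem:bertini}(2), the points of $G(S)_z$ at infinity lie in the finite set $\K(S)_z$, which does not depend on $\ell$. So none of them lies over $B\times\PP(W)$. By properness the same holds for $z'$ near $z$. Thus near $z$ the set $K_W(S)$ is the image of the affine part of $G(S)$, and it is empty or of pure dimension $j$.

\emph{Counting.}
Let $z'\in B$ be general. By Lemma~\ref{lem:bertini}(1) and (2), $G(S)_{z'}$ is a general fibre of the map $C(S)\setminus\K(S)\to B\times\PP(V^*)$ between varieties of dimension $n-1$. So its points have multiplicity one and lie over general points of $S$. In particular, different strata give different points of $L_{z'}$. Two points of $G(S)_{z'}$ cannot lie over the same smooth point of $S$, since a combination of their covectors would vanish on $V$. By Lemma~\ref{lem:bertini}(5), the general fibre of $D_W$ therefore has $N=\sum_S\#G(S)_{z'}$ points.

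Let $z'$ tend to $z$. Conservation of number gives $N=\sum_p\iota_p+N_\infty$, where $N_\infty$ counts the points going to infinity. We have $N_\infty=0$ exactly when (a) holds. Now apply Lemma~\ref{lem:bertini}(5) at $z$, taking for $F$ the affine base points of the sets $\K(S)_z$. It shows that the fibre of $D_W$ over $z$ has $\#\{p:\iota_p\ge1\}$ points. This equals $N$ exactly when (a) and (b) hold.
\end{proof}

\begin{prop}\label{prop:step}
Given $V$ and $Y$, a general hyperplane $W\subset V$ satisfies
\[
Y\subseteq\Delta(D_W)\iff Y\subseteq D_V .
\]
\end{prop}

\begin{proof}
Since $z$ is general in $Y$ and $K_V\neq B$, we must show that $z\in\Delta(D_W)$ if and only if $z\in K_V$. Cases 1--3 cover $z\in K_V$.

\emph{Case 1: some $\K(S)_z$ is infinite.}
By Lemma~\ref{lem:bertini}(1), its image in the projective closure of $L_z$ contains a projective curve. Given $c\in\CC$, there is therefore a point $\kappa\in\K(S)_z$ over the closure of the hyperplane $\ell(x)=c$. If $\kappa$ is affine, then $(z,c)\in K_W(S)$.

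If $\kappa$ is at infinity, it is a zero of the regular function $h\cdot(\ell(x)-c)$ on a chart of $\overline C(S)$. All components of this zero set have dimension at least $n-2$. A component at infinity would be a component of the boundary of $\overline C(S)$ lying over $B\times\PP(W)$, and a general $\ell$ excludes this. So $\kappa$ is a limit of affine points with $\ell(x)=c$. As $\kappa\in\K(S)$, these points show again that $(z,c)\in K_W(S)$.

It follows that $Y\times\CC\subseteq D_W$, and so $z\in\Delta(D_W)$. In the remaining cases all $\K(S)_z$ are finite, and Lemma~\ref{lem:count} applies.

\emph{Case 2: $\K(S)_z\ne\emptyset$ for some horizontal $S$.}
If this set has a point at infinity, (a) fails. Otherwise it contains an affine point $(p,\xi)$. Suppose $\iota_p\le1$. Then $G(S)$ is, near $(p,\xi)$, the graph of a holomorphic section $z'\mapsto(q(z'),\xi(z'))$. We have $\xi(z')\circ dq=0$ for general $z'$, and hence also at $z$. But the image of $dq$ is complementary to $V$, and $\xi|_V=0$. So $\xi=0$, which is absurd. Thus (b) fails.

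\emph{Case 3: $\K(S)_z=\emptyset$ for all horizontal $S$, and there is a vertical stratum $T$.}
Here $\dim T=j-1\le n-2$, and a point $p\in T\cap L_z$ is a general point of $T$. Every polar $S\supsetneq T$ is horizontal, and $V$ is noncharacteristic for it at $p$. Lemma~\ref{lem:pm} gives $\iota_p\ge\sum_{S\supsetneq T}\pmu(S,T)\ge2$. Thus (b) fails.

\emph{Case 4: $z\notin K_V$.}
Now there is no vertical stratum and (a) holds. We prove (b).

For horizontal $S$, the map $\rho$ is defined on all of $C(S)_z$. It is proper with affine fibres, hence finite. By \eqref{eq:hor}, $C(S)$ meets $L_z\times\PP(E^*)$ properly. So by Lemma~\ref{lem:bertini}(4) there are integers $c_R(S)\ge0$ with
\[
\rho_*\bigl(C(S)\cdot(L_z\times\PP(E^*))\bigr)=\sum_Rc_R(S)\,[C_V(R)] .
\]
Let $W'$ be a hyperplane of a subspace $V'\subseteq V$. On $L_z\times\PP(E^*)$, the conditions $q\in p+V'$ and $\xi|_{W'}=0$ are pulled back by $\rho$. Associativity and the projection formula give
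\begin{equation}\label{eq:proj}
\iota_p(S;V',W')=\sum_Rc_R(S)\,\iota_p(R;V',W')
\end{equation}
whenever the left side is defined. The numbers on the right are computed in the ambient space $V$.

For general $\ell$, the varieties $C_V(R)$ meet $V\times\{[\ell]\}$ transversally and in disjoint sets. By \eqref{eq:proj} with $(V',W')=(V,W)$, each nonzero $\iota_p$ equals $\sum_Sc_R(S)$ for a single $R$. It remains to show that this sum is at most one.

Fix such an $R$ and put $e=\dim R\le m-1$. As $z$ is general, a component of $C(S)_z$ over $R$ is a component of the general fibre of some component of the part of $C(S)$ over $Y$. Let $T\subset E$ be the image of the latter. Then $T$ dominates $Y$, we have $\dim T=j-1+e\le n-2$, and a general point $p'$ of $R$ is a general point of $T$. In particular, every $S$ with $c_R(S)>0$ strictly contains $T$.

Take such an $S$. By \eqref{eq:fibre}, the set $\rho(C(S)_{p'})$ has dimension at most $m-1-e$. Hence a general $V'\subseteq V$ of codimension $e$ in $V$ is noncharacteristic for $S$ at $p'$. Its codimension in $E$ is $\dim T+1$. Let $W'\subset V'$ be a general hyperplane. In $\PP(V^*)$, the conormal space of $R$ at $p'$ and the annihilator of $W'$ have dimensions $m-1-e$ and $e$, so they meet. By Lemma~\ref{lem:pm} and \eqref{eq:proj},
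\[
\pmu(S,T)=\iota_{p'}(S;V',W')\ge c_R(S).
\]
Finally, $T$ is not a polar stratum, because it would be vertical. Therefore
\[
\sum_Sc_R(S)\le\sum_{S\supsetneq T}\pmu(S,T)\le1 .\qedhere
\]
\end{proof}

\begin{thm}[Main theorem]\label{thm:main}
Let $f\in\CC[x_1,\dots,x_n]$ be nonconstant and let $0\le r<n$. There is a dense Zariski open set of matrices $A\in\GL_{n-r}(\CC)$ such that, for every $I\subseteq\{r+1,\dots,n\}$ with $|I|<n$,
\[
\Z\bigl(\Hp(f^A,I)\bigr)=D_{V_I}.
\]
\end{thm}

\begin{proof}
There are finitely many sets $I$, so we may treat them one at a time, by induction on $m=|I|$. For $m=0$ both sides equal $X$.

Let $m\ge1$, $V=V_I$ and $W_i=V_{I\setminus\{i\}}$. By induction and \eqref{eq:Bp}, for general $A$ the left side is the union of the components common to all the hypersurfaces $\Delta(D_{W_i})$, $i\in I$. If $m=1$, then $V$ has only one hyperplane. Proposition~\ref{prop:step} then applies to this hyperplane for every $Y$, which gives the claim.

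Let $m\ge2$, and first fix $V$. Proposition~\ref{prop:step}, applied to the finitely many components of $D_V$, gives $D_V\subseteq\Delta(D_W)$ for general $W$. Choose one such $W$. Applied to the finitely many other components of $\Delta(D_W)$, the proposition shows that none of them lies in $\Delta(D_{W'})$ for general $W'$.

Hence the tuples $(V,(W_i)_{i\in I})$ for which the common components are exactly those of $D_V$ are dense in the irreducible variety of all tuples with $V$ in the span of $e_{r+1},\dots,e_n$. They form a constructible set, and the map $A\mapsto(V_I,(V_{I\setminus\{i\}})_{i\in I})$ is dominant. This completes the induction.
\end{proof}

\begin{rem}\label{rem:two}
The proof uses only two of the $|I|$ arguments of each gcd. So for intervals of indices the theorem also holds for the recursion
\[
P_{aa}=\Bp(f^A,x_a),\qquad P_{ab}=\gcd\bigl(\Bp(P_{a+1,b},x_a),\ \Bp(P_{a,b-1},x_b)\bigr)\quad(a<b).
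\]
This eliminates $m$ variables with $m^2$ applications of $\Bp$ in place of $m2^{m-1}$.
\end{rem}

\begin{rem}
The open set in the theorem depends on $f$ and contains integer matrices. We do not give equations for its complement. The theorem says nothing about the multiplicities of the factors.
\end{rem}

\section{Application: Critical Values and Discriminants}\label{sec:crit}

A number $t$ is a generalized critical value of a polynomial $g$ if $g(x_\nu)\to t$ and $(1+\|x_\nu\|)\|\nabla g(x_\nu)\|\to0$ along some complex sequence $x_\nu$.

\begin{cor}\label{cor:crit}
Let $g\in\CC[x_1,\dots,x_m]$ and let $A\in\GL_m(\CC)$ be general. The roots of $\Hp(g^A-t,\{1,\dots,m\})\in\CC[t]$ are exactly the generalized critical values of $g$.
\end{cor}

\begin{proof}
The graph $X=\Z(g-t)$ is smooth and irreducible, so it is its own only polar stratum. Its conormal at a point is $dg-dt$. Hence $K_V(X)$ is the set of generalized critical values of $g$. Apply Theorem~\ref{thm:main} with the parameter $t$.
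\end{proof}

No assumption on the critical locus of $g$ is needed. Another special case is the conjecture of Han et al.\ (2017) and Han (2016), in squarefree form.

\begin{cor}
Let $g$ be the form of degree $d\ge2$ in $m\ge2$ variables with indeterminate coefficients. The squarefree part of $\Hp(g,\{1,\dots,m\})$ is the discriminant of $g$.
\end{cor}

\begin{proof}
Let $B$ be the space of coefficients and $V=\CC^m$. Replacing $g$ by $g^A$ amounts to a linear change of $B$ that preserves the discriminant. So Theorem~\ref{thm:main} holds with $A=1$. The hypersurface $X\subset B\times V$ is irreducible, and smooth where $x\ne0$.

A singular form lies in $K_V(X)$. Near a nonsingular form, the conormal $dg=(\zeta,\eta)$ has $\|\zeta\|$ comparable to $\|x\|^d$ and $\|\eta\|$ comparable to $\|x\|^{d-1}$. So $K_V(X)$ is the discriminant hypersurface.

The other polar strata lie in $B\times0$, and $K_V(B\times0)=\emptyset$. Only hypersurfaces $T\subset B\times0$ can therefore contribute. Suppose that a general $p\in T$ is a nonsingular form. By the estimates above, $C(X)_p$ lies in the dual variety of that form, which has dimension at most $m-2$. Lemma~\ref{lem:values} gives $\pmu(X,T)=0$ and $\pmu(B\times0,T)\le1$. So $T$ is not polar.
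\end{proof}

\section{Application: The Size of Open Weak CADs}\label{sec:size}

In this section $r=0$. For $1\le j\le n$ put
\[
H_j=\sqrfree\Hp(f^A,\{j+1,\dots,n\}).
\]
The reduced open CAD of Han et al.\ (2017, Section 5) lifts through $H_1,\dots,H_n$. At level $j$ it takes one point in each interval between the real roots of the specialized $H_j$, avoiding the zeros of an auxiliary polynomial. The number of sample points is thus at most $\prod_j(\deg H_j+1)$, and it exceeds the number of real roots of $H_1$.

We first note that a general projection has no asymptotic critical values.

\begin{lem}\label{lem:general}
For general $V$ of dimension $1\le m\le n-1$, the set $K_V(S)$ is the image of $C(S)\cap(E\times\PP(V^\perp))$.
\end{lem}

\begin{proof}
Use the compactification of Section~\ref{sec:pre} with $E$ in place of $V$. The boundary of $\overline C(S)$ is a set of pairs $([v],\xi)$ with $\xi(v)=0$, of dimension at most $n-2$. An unbounded sequence in Definition~\ref{def:K} would accumulate at such a pair with $v\in V\subseteq\ker\xi$. For a given pair, this condition on $V$ has codimension
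\[
m(n-m)-(m-1)(n-1-m)=n-1 .
\]
So a general $V$ admits no unbounded sequence.
\end{proof}

\begin{thm}\label{thm:upper}
Let $f\in\ZZ[x_1,\dots,x_n]$ be squarefree of degree $d\ge2$. Let $s$ be the dimension of the complex singular locus of $\Z(f)$, with $s=-1$ if it is empty. For a general integer matrix $A$,
\[
\deg H_j\le
\begin{cases}
d(d-1)^{n-j}&\text{if } j\ge s+2,\\[2pt]
d^{\,(n-s-1)2^{s+2-j}}&\text{if } j\le s+1 .
\end{cases}
\]
The reduced open CAD of $f^A$ has at most $d^{\,n^2+n2^{s+2}}$ sample points.
\end{thm}

\begin{proof}
The case $j=n$ is clear. Let $s+2\le j<n$, and let $V$ be general of codimension $j$. By Proposition~\ref{prop:whitney}, a polar stratum that is not a component of $X$ has dimension at most $j-2$. So only components contribute to $D_V$.

For a component $S$, Kleiman's transversality theorem (1974) shows that the part of $C(S)\cap(E\times\PP(V^\perp))$ over $X\setminus\Sing X$ is dense in this intersection. Together these parts project onto the solutions in $X\setminus\Sing X$ of
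\[
f=0,\qquad\partial_vf=0\quad(v\text{ in a basis of }V).
\]
By B\'ezout's inequality, the closure of this set has degree at most $d(d-1)^{n-j}$. Linear projection does not increase degree. Lemma~\ref{lem:general} and Theorem~\ref{thm:main} now give the first bound.

Since $H_j$ divides $\Bp(H_{j+1},x_{j+1})$, we have $\deg H_j\le(\deg H_{j+1})^2$. This gives the second bound. Finally, $\log_d\prod_j(\deg H_j+1)$ is at most
\[
n+\tfrac12n(n+1)+n(2^{s+2}-2)\le n^2+n2^{s+2}.\qedhere
\]
\end{proof}

We next show that the double exponent in $s$ cannot be removed. We need a monotonicity property, which holds in all coordinates.

\begin{lem}\label{lem:mono}
If $g$ divides $f\ne0$, then $\Z(\Hp(g,I))\subseteq\Z(\Hp(f,I))$. If $I\cap J=\emptyset$, then $\Z(\Hp(f,I\cup J))\subseteq\Z(\Hp(\Hp(f,I),J))$.
\end{lem}

\begin{proof}
If a specialization of a squarefree polynomial keeps its degree and has simple roots, the same is true for each factor. So $\Bp$ preserves inclusions of zero sets. So does the gcd. The two claims follow by induction on $|I|$ and on $|J|$.
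\end{proof}

\begin{thm}\label{thm:lower}
Let $n=2k-1\ge3$ and $e\ge2$. There is $f\in\ZZ[x_1,\dots,x_n]$ of degree at most $n^4e$ such that, for \emph{every} $A\in\GL_n(\RR)$, the polynomial $\Hp(f^A,\{2,\dots,n\})$ has at least $e^{2^{k-1}}$ distinct real roots.
\end{thm}

\begin{proof}
We use repeated composition, as in Davenport and Heintz (1988), with cones in the role of quantifiers. Lemma~\ref{lem:values}(2) gives the following rule.
\begin{quote}
$(*)$ An irreducible variety that has codimension one in each of two distinct polar strata is a polar stratum.
\end{quote}

\emph{Step 1: many polar points.}
Use coordinates $v_1,u_2,v_2,\dots,u_k,v_k$, and put $u_1=1$ and $w_a=v_a/u_a$. Let
\[
E_i=\{u_a=v_a=0\text{ for all }a>i\},\qquad N_i=e^{2^{k-i}} .
\]
Let $\tau_i$ be the Chebyshev polynomial of degree $N_i$, so that $\tau_i\circ\tau_i=\tau_{i-1}$. For distinct $a,b\le i$, let $X^i_{ab}$ be the closure of
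\[
\{q\in E_i:\ u_1\cdots u_i\ne0,\ w_a=\tau_i(w_b)\}.
\]
It is an irreducible hypersurface of $E_i$. Each $X^k_{ab}$ is a component of $\Z(g)$, where
\[
g=\prod_{a\ne b}u_b^{\,e}\bigl(v_a-u_a\tau_k(v_b/u_b)\bigr).
\]
This is an integer polynomial of degree at most $k(k-1)(e+1)$.

We claim that all $X^i_{ab}$ are polar strata of $\Z(g)$, and that so is each point $c\in E_1=\CC$ with $\tau_1(c)=c$. Assume the claim at level $i\ge2$. Take distinct $a,b<i$ if $i\ge3$, and $a=b=1$ if $i=2$.

The polar strata $X^i_{ai}$ and $X^i_{ib}$ are distinct. Each is stable under scaling of $(u_i,v_i)$ and projects dominantly to $E_{i-1}$, so each contains $E_{i-1}$. By $(*)$, $E_{i-1}$ is polar.

Both strata also contain the closure $Q$ of the set defined in $E_i\cap\{u_1\cdots u_i\neq0\}$ by
\[
w_i=\tau_i(w_b),\qquad w_a=\tau_{i-1}(w_b).
\]
For $i=2$ we replace the second equation by $w_1=c$. The variety $Q$ is irreducible of codimension two in $E_i$, so it is polar by $(*)$.

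Now $Q$ and $E_{i-1}$ are distinct polar strata of the same dimension. Scaling $(u_i,v_i)$ to zero shows that $Q$ contains $X^{i-1}_{ab}$, or the point $c$ if $i=2$. A third use of $(*)$ proves the claim.

The polynomial $\tau_1$ runs $N_1$ times between $-1$ and $1$ on $[-1,1]$, so it has $N_1$ distinct real fixed points. Thus $N_1$ real points are polar strata. By Theorem~\ref{thm:main}, there is a dense open set $\Omega\subseteq\GL_n(\CC)$ such that, for $A\in\Omega$, their projections are $N_1$ distinct roots of $\Hp(g^A,\{2,\dots,n\})$. These roots are real when $A$ is real.

\emph{Step 2: all coordinate systems.}
Let $Z\subseteq\GL_n(\CC)$ be closed and nonempty. Choose a point in each of its components, and an invertible integer matrix $A'$ that carries all these points into $\Omega$ by left multiplication. Then $\{A\in Z:A'A\notin\Omega\}$ has smaller dimension than $Z$.

Starting from $Z=\GL_n(\CC)$, we obtain integer matrices $A_0,\dots,A_{n^2}$ such that every $A$ satisfies $A_\nu A\in\Omega$ for some $\nu$. Put $f=\prod_\nu g^{A_\nu}$. Its degree is at most $(n^2+1)k(k-1)(e+1)\le n^4e$. Since $g^{A_\nu A}$ divides $f^A$, Lemma~\ref{lem:mono} finishes the proof.
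\end{proof}

\begin{rem}
By the second part of Lemma~\ref{lem:mono}, the same lower bound holds when the variables are eliminated in successive blocks, as in the algorithm {\tt HpTwo} of Han et al.\ (2017).

It also confirms their expectation about the semi-definiteness test {\tt PSD-HpTwo}. Take $f$ from Theorem~\ref{thm:lower}, and consider the input $f^2\cdot(x_{n+1}^2+x_{n+2}^2)+1$. The two leading coefficients are $f^2$, and the two discriminants are $-4f^2(f^2x_i^2+1)$ for $i=n+1,n+2$. The factors of odd multiplicity are positive, and those of even multiplicity are the factors of $f$. So the test goes on to build a reduced open CAD of $\sqrfree(f)$.
\end{rem}

\section{Examples}\label{sec:ex}

\begin{ex}
In Example~\ref{ex:sphere} the polar strata are the sphere, the plane and their common circle. At a point of the circle the three polar multiplicities are $0$, $0$ and $1$, so no point is added. This matches the two factors found there.
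\end{ex}

\begin{ex}[A factor from infinity]
The polynomial $g=x+x^2y$ has no critical point, and $0$ is its only generalized critical value. By Corollary~\ref{cor:crit}, $t$ is the only factor of $\Hp$ for $g-t$ in general coordinates. It enters as a leading coefficient. For instance, after $y\mapsto y+ax$ with $a\neq0$, the discriminant of $g-t$ in $x$ is
\[
4ty^3+y^2-18aty-27a^2t^2-4a .
\]
\end{ex}

\begin{ex}[General coordinates are needed]
For $F=xy+y^2+xz+yz+tz^2$, eliminating $x,y,z$ in the given coordinates yields $\Hp=1$ (Han, 2016, Remark 2.10). But at $t=0$ we have $F=(x+y)(y+z)$, and $0$ is a critical value of $t$ on the smooth part of $\Z(F)$. So the factor $t$ appears in general coordinates.
\end{ex}

\begin{ex}[A Whitney stratum that is not polar]
Let $f=u^{\mathsf T}xv$, where $u\in\CC^2$, $v\in\CC^3$ and $x$ is a $2\times3$ matrix. Thus $n=11$. The origin is the only triple point of $X$. Multiplicity is constant along Whitney strata (Hironaka, 1969), so the origin is a stratum of every Whitney stratification. We show that it is not polar.

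The connected group of maps $(u,x,v)\mapsto(Pu,\lambda P^{-\mathsf T}xQ^{-1},Qv)$ preserves $X$, and hence preserves each polar stratum. In particular, polar strata are cones. If the origin were polar, Lemma~\ref{lem:values}(1) would give a polar stratum $S\ne\{0\}$ whose dual variety $C(S)_0$ is an invariant hypersurface.

Identify $E^*$ with $E$ by the coordinates. The dual action is then by the same group. This group is transitive on $\{f\ne0,\ \operatorname{rank}x=2\}$, and $\{\operatorname{rank}x\le1\}$ has codimension two. So the only invariant hypersurface is $\Z(f)$.

By biduality, $S$ is the closure of the cone $\nabla f(X)$. At a general point of this cone, $x$ has rank one and $u,v\ne0$. The first property gives $S\ne X$, and the second gives $S\not\subseteq\Sing X$. This contradicts Proposition~\ref{prop:whitney}.

A general linear form lies outside the dual varieties of all the polar strata. So by Lemma~\ref{lem:general} and Theorem~\ref{thm:main}, $\Hp(f^A,\{2,\dots,11\})$ is constant for general $A$. Yet $0$ is a critical value of the projection for every Whitney stratification. Thus polar strata cannot be replaced by Whitney strata in Theorem~\ref{thm:main}.
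\end{ex}

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Borovik, V., Briand, C., 2026. Degenerating discriminants. arXiv:2607.17966.

Brown, C.~W., Davenport, J.~H., 2007. The complexity of quantifier elimination and cylindrical algebraic decomposition. In: Proc.\ ISSAC 2007, 54--60.

Brown, F., 2009. The massless higher-loop two-point function. Comm.\ Math.\ Phys.\ 287, 925--958.

Bus\'e, L., Mourrain, B., 2009. Explicit factors of some iterated resultants and discriminants. Math.\ Comp.\ 78, 345--386.

Collins, G.~E., 1975. Quantifier elimination for real closed fields by cylindrical algebraic decomposition. In: Lecture Notes in Comput.\ Sci.\ 33, 134--183.

Davenport, J.~H., England, M., McCallum, S., Uncu, A.~K., 2023. Iterated resultants and rational functions in real quantifier elimination. arXiv:2312.16210.

Davenport, J.~H., Heintz, J., 1988. Real quantifier elimination is doubly exponential. J.~Symbolic Comput.\ 5, 29--35.

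Fulton, W., 1998. Intersection Theory, 2nd ed. Springer.

Han, J., 2016. Multivariate discriminant and iterated resultant. arXiv:1507.07899.

Han, J., Dai, L., Hong, H., Xia, B., 2017. Open weak CAD and its applications. J.~Symbolic Comput.\ 80, 785--816. arXiv:1507.03834.

Hironaka, H., 1969. Normal cones in analytic Whitney stratifications. Publ.\ Math.\ IH\'ES 36, 127--138.

Jelonek, Z., Kurdyka, K., 2005. Quantitative generalized Bertini--Sard theorem for smooth affine varieties. Discrete Comput.\ Geom.\ 34, 659--678.

Jelonek, Z., Tib\u ar, M., 2017. Detecting asymptotic non-regular values by polar curves. Int.\ Math.\ Res.\ Not. arXiv:1504.03423.

Kleiman, S.~L., 1974. The transversality of a general translate. Compositio Math.\ 28, 287--297.

Kurdyka, K., Orro, P., Simon, S., 2000. Semialgebraic Sard theorem for generalized critical values. J.~Differential Geom.\ 56, 67--92.

Lazard, D., McCallum, S., 2009. Iterated discriminants. J.~Symbolic Comput.\ 44, 1176--1193.

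L\^e, D.~T., Teissier, B., 1988. Limites d'espaces tangents en g\'eom\'etrie analytique. Comment.\ Math.\ Helv.\ 63, 540--578.

Liu, S.-Y., Zhang, Y., 2026. On the discriminant locus of a generic projection. arXiv:2603.21518.

Sabbah, C., 1985. Quelques remarques sur la g\'eom\'etrie des espaces conormaux. Ast\'erisque 130, 161--192.

Safey El Din, M., 2007. Testing sign conditions on a multivariate polynomial and applications. Math.\ Comput.\ Sci.\ 1, 177--207.

Teissier, B., 1982. Vari\'et\'es polaires II. Multiplicit\'es polaires, sections planes, et conditions de Whitney. In: Lecture Notes in Math.\ 961, 314--491.

Tib\u ar, M., 1998. Asymptotic equisingularity and topology of complex hypersurfaces. Int.\ Math.\ Res.\ Not., 979--990.

Zariski, O., 1979. Foundations of a general theory of equisingularity on $r$-dimensional algebroid and algebraic varieties, of embedding dimension $r+1$. Amer.\ J.\ Math.\ 101, 453--514.

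\endgroup
\end{document}
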